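# A ONE-SEPARATION PROOF OF THE MODIFIED FARKAS THEOREM FOR CLOSED CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a closed convex process between Banach spaces, and let $S$ be a convex cone on which some nonnegative continuous linear functional has compact sublevel sets. Phat's modified Farkas theorem decides whether $b\in T(S)$ by a dual condition, without requiring $T(S)$ to be closed. We prove it in a few lines by separating the graph of $T$ from one compact set. Weak compactness is enough, and $T$ need not be everywhere defined. The same argument gives the variant with a sublinear bound, for closed cones in reflexive spaces.

## 1. INTRODUCTION

Farkas' theorem replaces the search for a solution of

$$Ax=b,\qquad x\in S, \tag{1}$$

where $A$ is a bounded linear operator and $S$ is a convex cone, by the test $A^*y^*\in S^*\Rightarrow\langle y^*,b\rangle\ge0$. The test is correct for every $b$ exactly when $A(S)$ is closed [3]. Lasserre [6, 7] and Hernández-Lerma and Lasserre [5] obtained tests that do not need closedness. They add a bound on the size of $x$ and apply the usual theorem to the augmented system. Phat [8] carried this method over to the inclusion

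$$b\in T(x),\qquad x\in S, \tag{2}$$

where $T$ is a closed convex process and $S$ has compact sections. The resulting *modified Farkas theorem* [8, Theorem 3.3] is the central result of that paper and the subject of this one.

The proof in [8] has four parts:

1. A Farkas theorem for closed images is deduced from the bipolar theorem and from a formula for the polar of $T(S)$, quoted from earlier work.
2. A slack variable turns (2) into an inclusion for a new process from $X\times\mathbb R$ to $Y\times\mathbb R$.
3. The image of the new cone is shown to be closed by extracting subsequences.
4. The adjoint of the new process is computed in an appendix, by a further separation argument with several cases.

For the linear system (1) in Hilbert spaces, Pouchol, Trélat and Zhang [9] recently replaced augmentation by Fenchel–Rockafellar duality for an auxiliary minimization problem. Their method also gives formulas for solutions, but their theorems do not cover (2). See also Zălinescu [12] for simplified proofs of solvability results in conic linear programming.

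We show that all four parts can be omitted. If (2) has no solution in a compact section $C$ of $S$, then $C\times\{b\}$ is disjoint from the graph of $T$. A functional separating these two sets is, by definition, an element of the graph of the adjoint, and the level at which it separates gives the remaining multiplier. This is the whole proof of Theorem 3.1. It uses no auxiliary problem, no duality theorem and no calculus of adjoints.

The statement is Phat's, and the use of a size bound in this setting is Lasserre's. Obtaining bounded solutions of linear systems by separation is classical, as in Helly's theorem and the work of Fan [4]. Our contribution is only the direct argument on the graph. For completeness we also prove the other Farkas theorems of [8, Section 3], those for closed images being proved for everywhere defined processes. Theorem 3.1 does not depend on them.

## 2. NOTATIONS AND PRELIMINARIES

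Throughout, $X,Y,Z$ are real Banach spaces of any dimension, and cones contain zero. For $M\subseteq X$ we write

$$M^*=\{x^*\in X^*:\ \langle x^*,x\rangle\ge0\ \text{ for all }x\in M\}.$$

By $\mathcal L(X,Y)$ we denote the closed convex processes, that is, the set-valued maps $T$ whose graph $\operatorname{gr}T=\{(x,y):y\in T(x)\}$ is a closed convex cone. Values may be empty. If none is empty, $T$ is called *strict*. The adjoint is defined by

$$x^*\in T^*(y^*)\iff \langle y^*,y\rangle-\langle x^*,x\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gr}T.$$

For a continuous sublinear function $\phi:X\to\mathbb R$, we put $\partial\phi(0)=\{g^*\in X^*:g^*\le\phi\}$.

The only tool needed for the main theorem is the textbook separation theorem.

**Proposition 2.1.** [11, Theorems 3.4(b) and 3.12] *In a normed space, let $G$ be a closed convex cone and let $D$ be a nonempty weakly compact convex set disjoint from $G$. Then there is a continuous linear functional $\ell$ with $\max_D\ell<\inf_G\ell=0$.*

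The infimum is zero because it is finite and $G$ is a cone. The next fact, a standard form of the sandwich theorem, is needed only for Theorems 3.2 and 3.3.

**Proposition 2.2.** *If a continuous sublinear function $q:X\to\mathbb R$ is nonnegative on a convex cone $S$, then some $u^*\in S^*$ satisfies $u^*\le q$.*

**Proof.** Put $p(x)=\inf_{s\in S}q(x+s)$. From $0\le q(s)\le q(x+s)+q(-x)$ we get $-q(-x)\le p(x)\le q(x)$. Thus $p$ is finite, and it is sublinear because $S$ is a convex cone. The Hahn–Banach theorem gives a linear $u^*\le p$. It is continuous since $u^*\le q$. For $s\in S$ we have $\langle u^*,-s\rangle\le p(-s)\le0$. ∎

## 3. GENERALIZED FARKAS THEOREMS

We begin with the main result. Its last sentence contains [8, Theorem 3.3], where $S$ is closed and the sets $C_\delta$ are compact in norm.

**Theorem 3.1.** (Modified Farkas theorem). *Let $T\in\mathcal L(X,Y)$ and $b\in Y$. Let $S\subseteq X$ be a convex cone, $f^*\in S^*$ and $\delta>0$. Assume that*

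$$C_\delta=\{x\in S:\ \langle f^*,x\rangle\le\delta\}$$

*is weakly compact. Then $b\in T(x)$ for some $x\in C_\delta$ if and only if, for all $y^*\in Y^*$ and $\lambda\ge0$,*

$$(T^*(y^*)+\lambda f^*)\cap S^*\ne\emptyset\ \Longrightarrow\ \langle y^*,b\rangle+\lambda\delta\ge0. \tag{3}$$

*In particular, if every $C_\delta$ is weakly compact, then (2) is solvable if and only if there is a $\delta>0$ for which (3) holds.*

**Proof.** Suppose $b\in T(x)$ with $x\in C_\delta$. If $\lambda\ge0$, $x^*\in T^*(y^*)$ and $x^*+\lambda f^*\in S^*$, then

$$\langle y^*,b\rangle+\lambda\delta\ \ge\ \langle x^*,x\rangle+\lambda\langle f^*,x\rangle\ \ge\ 0.$$

Suppose instead that no such $x$ exists, so that $C_\delta\times\{b\}$ is disjoint from $\operatorname{gr}T$. Separate these sets by Proposition 2.1, and write $\ell(x,y)=\langle y^*,y\rangle-\langle x^*,x\rangle$. Since $\ell\ge0$ on the graph, $x^*\in T^*(y^*)$. Since $\ell$ has a negative maximum on $C_\delta\times\{b\}$, we can choose a real $\lambda$ with

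$$\langle y^*,b\rangle<-\lambda\delta<\langle x^*,x\rangle\qquad\text{for all }x\in C_\delta. \tag{4}$$

Taking $x=0$ shows that $\lambda>0$. Let $s\in S$ and $t>\langle f^*,s\rangle$. Then $t>0$ and $\delta s/t\in C_\delta$, so (4) gives $\langle x^*,s\rangle+\lambda t>0$. Letting $t$ decrease to $\langle f^*,s\rangle$ shows that $x^*+\lambda f^*\in S^*$. But $\langle y^*,b\rangle+\lambda\delta<0$ by (4), so (3) fails.

The last assertion follows because $S=\bigcup_{\delta>0}C_\delta$. ∎

**Remark 3.1.** The proof uses neither completeness of the spaces nor strictness of $T$. It also identifies the constant: (3) holds exactly when there is a solution with $\langle f^*,x\rangle\le\delta$. Some form of separation is unavoidable, since for $X=\{0\}$ the theorem says that a point outside the closed convex cone $T(0)$ can be separated from it.

The functional $f^*$ can be replaced by a sublinear function. For $X=\mathbb R^n$ and $Y=\mathbb R^m$, the next result gives [8, Theorem 3.4], and with $\phi=\|\cdot\|$ it gives [8, Corollary 3.2].

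**Theorem 3.2.** *Let $X$ be reflexive, $T\in\mathcal L(X,Y)$, $b\in Y$ and $\delta>0$. Let $S\subseteq X$ be a closed convex cone, and let $\phi:X\to\mathbb R$ be continuous and sublinear with $\|x\|\le\phi(x)$ on $S$. Then (2) has a solution with $\phi(x)\le\delta$ if and only if, for all $y^*\in Y^*$ and $\lambda\ge0$,*

$$(T^*(y^*)+\lambda\,\partial\phi(0))\cap S^*\ne\emptyset\ \Longrightarrow\ \langle y^*,b\rangle+\lambda\delta\ge0. \tag{5}$$

**Proof.** Let $x$ be such a solution. If $x^*\in T^*(y^*)$, $g^*\in\partial\phi(0)$ and $x^*+\lambda g^*\in S^*$, then $\langle y^*,b\rangle+\lambda\delta\ge\langle x^*+\lambda g^*,x\rangle\ge0$.

Suppose there is no such solution. The set $C=\{x\in S:\phi(x)\le\delta\}$ is closed, convex and bounded, hence weakly compact. Separating $C\times\{b\}$ from $\operatorname{gr}T$ as before gives $x^*\in T^*(y^*)$ and $\lambda>0$ such that (4) holds on $C$. Insert $x=\delta s/t$, where $s\in S$ and $t>\phi(s)$, and let $t$ decrease to $\phi(s)$. This shows that $x^*+\lambda\phi\ge0$ on $S$. By Proposition 2.2, some $u^*\in S^*$ satisfies $u^*\le x^*+\lambda\phi$, which means that $u^*\in x^*+\lambda\,\partial\phi(0)$. Since $\langle y^*,b\rangle+\lambda\delta<0$, condition (5) fails. ∎

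It remains to treat closed images, the subject of [8, Theorems 3.1 and 3.2]. The argument here is the standard one from the theory of adjoint processes (see [1, Chapter 2] and [2]), and we claim no novelty for it.

**Theorem 3.3.** (Range cone inclusion theorem). *Let $F\in\mathcal L(X,Y)$ and $T\in\mathcal L(Z,Y)$ be strict, and let $K\subseteq X$ and $S\subseteq Z$ be convex cones. If $T(S)$ is closed, then $F(K)\subseteq T(S)$ if and only if, for all $y^*\in Y^*$,*

$$T^*(y^*)\cap S^*\ne\emptyset\ \Longrightarrow\ F^*(y^*)\cap K^*\ne\emptyset.$$

*When $F$ is a bounded linear operator $A$, the right side reads $A^*y^*\in K^*$.*

**Proof.** By Proposition 2.1 with $D$ a single point, $F(K)\subseteq T(S)$ is equivalent to $T(S)^*\subseteq F(K)^*$. It therefore suffices to show, without using closedness of $T(S)$, that

$$y^*\in T(S)^*\iff T^*(y^*)\cap S^*\ne\emptyset, \tag{6}$$

since the same equivalence then holds for $F$ and $K$.

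If $u^*\in T^*(y^*)\cap S^*$, $s\in S$ and $y\in T(s)$, then $\langle y^*,y\rangle\ge\langle u^*,s\rangle\ge0$.

Conversely, let $y^*\in T(S)^*$ and put $q(z)=\inf_{y\in T(z)}\langle y^*,y\rangle$. This is finite, because $T(z)$ and $T(-z)$ are nonempty and their sum lies in $T(0)\subseteq T(S)$. The function $q$ is sublinear and nonnegative on $S$. By the Appendix, $q(z)\le c\|y^*\|\|z\|$ for a constant $c$, so $q$ is continuous. Proposition 2.2 gives $u^*\in S^*$ with $u^*\le q$, and this inequality says that $u^*\in T^*(y^*)$. ∎

**Remark 3.2.** The definition of a convex process in [8] can be read with or without strictness. Theorems 3.1 and 3.2 cover both readings. In Theorem 3.3, however, strictness cannot simply be dropped. Take

$$\operatorname{gr}T=\{(x_1,x_2,y)\in\mathbb R^2\times\mathbb R:\ x_1,x_2\ge0,\ y^2\le x_1x_2\},\qquad S=\{0\}\times[0,\infty).$$

Then $T(S)=\{0\}$ is closed. If $(a_1,a_2)\in T^*(y^*)\cap S^*$, then $a_2\ge0$, and the points $(t^2,1,t)$ of the graph give $y^*t\ge a_1t^2$ for all real $t$. Hence $y^*=0$. So (6) fails, and so does the conclusion of Theorem 3.3 when $F$ is the identity of $\mathbb R$ and $K=[0,\infty)$. The closed-image theorem used in [8] is thus not available for general processes with empty values.

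Theorem 3.1 does apply to this example, with $f^*=(0,1)$. For $b=1$ and any $\delta>0$, condition (3) is violated by $\lambda=1$, $y^*=-2\delta$ and $x^*=(-\delta^2,-1)$. Here $x^*\in T^*(y^*)$ because $2\delta y\le\delta^2x_1+x_2$ on the graph.

## 4. APPLICATIONS

Two known results follow from Theorem 3.2 with $\phi=\|\cdot\|$, for which $\partial\phi(0)$ is the closed unit ball of $X^*$.

### 4.1. The Gale alternative

**Theorem 4.1.** *Let $X$ be reflexive, $T\in\mathcal L(X,Y)$ and $b\in Y$. Then $b\notin T(X)$ if and only if $(0,-1)$ lies in the norm closure of*

$$\{(x^*,\langle y^*,b\rangle):\ y^*\in Y^*,\ x^*\in T^*(y^*)\}.$$

**Proof.** If $b\in T(x)$, every pair $(x^*,r)$ in this closure satisfies $\langle x^*,x\rangle\le r$, which excludes $(0,-1)$.

If $b\notin T(X)$, apply Theorem 3.2 with $S=X$ and $\delta=n$. We obtain $x^*\in T^*(y^*)$ and $\lambda\ge\|x^*\|$ with $\langle y^*,b\rangle<-\lambda n$. Rescale these so that $\langle y^*,b\rangle=-1$. Then $\|x^*\|<1/n$, and $n$ is arbitrary. ∎

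In finite dimensions this is [8, Theorem 4.1], in whose condition (b) the sign $\notin$ should be read as $\in$.

### 4.2. Linear equations over a cone

For Hilbert spaces, the following criterion of Hernández-Lerma and Lasserre [5] is recalled in [9, Theorem 1.1] and recovered there by duality.

**Theorem 4.2.** *Let $X$ be reflexive, $A:X\to Y$ a bounded linear operator, $S\subseteq X$ a closed convex cone and $\delta>0$. Then (1) has a solution with $\|x\|\le\delta$ if and only if*

$$\langle y^*,b\rangle+\delta\|A^*y^*-s^*\|\ge0\qquad\text{for all }y^*\in Y^*,\ s^*\in S^*.$$

**Proof.** For $T=A$, the premise of (5) says that $\lambda\ge\|A^*y^*-s^*\|$ for some $s^*\in S^*$. For each $s^*$, it is enough to test the smallest such $\lambda$. ∎

## 5. CONCLUSIONS

For a closed convex process and a cone with weakly compact sections, the modified Farkas theorem follows from one separation and a rescaling. It does not depend on the theorem for closed images, and it remains true for processes with empty values, where that theorem can fail.

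## APPENDIX

We recall the usual proof of Robinson's closed graph theorem [10], which was used only in Theorem 3.3: *if $T\in\mathcal L(Z,Y)$ is strict, there is a constant $c$ such that each $T(z)$ contains a point of norm at most $c\|z\|$.*

Let $D$ be the set of $z$ for which $T(z)$ meets the closed unit ball. It is convex and absorbing. By Baire's theorem, $\operatorname{cl}D\cap(-\operatorname{cl}D)$ contains a closed ball about zero of some radius $r>0$.

Given $\|v_0\|\le r$, choose successively $z_k\in D$ with $\|v_k-z_k\|\le r/2$, and put $v_{k+1}=2(v_k-z_k)$. Then $v_0=\sum_{k\ge0}2^{-k}z_k$. Pick $y_k\in T(z_k)$ with $\|y_k\|\le1$. Since the graph is a closed convex cone, $\sum_{k\ge0}2^{-k}y_k$ belongs to $T(v_0)$, and its norm is at most $2$. By homogeneity we may take $c=2/r$.
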